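# High-Dimensional Inference with the Generalized Hopfield Model: Near-Optimal Accuracy from Pairwise Correlations in Every Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of a generalized Hopfield model, with $N$ spins and $r$ attractive or repulsive patterns, from the magnetizations and pairwise correlations of $B$ configurations. Cocco, Monasson and Sessak solved this problem perturbatively around Principal Component Analysis. Their formulae carry an intrinsic error, which survives perfect sampling and is of order one when states coexist or couplings are strong. We remove this error. For models with bounded total coupling per spin, a convex penalized likelihood recovers the couplings with squared error $O(rN\log^2(2\min(N,B))/B)$ in every phase. The same bound holds for the Kullback–Leibler divergence. The rate is optimal up to the logarithms, even among methods that see the full configurations. For a bounded number of patterns the estimator is computed in polynomial time. If the data come from an arbitrary distribution, it competes with the best $r$-pattern model, for all $r$ at once.

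## I. INTRODUCTION

Observations of a large interacting system, such as a neural population or a protein family, are often summarized by frequencies and pairwise correlations. These statistics determine an Ising model, and finding it is the task of Boltzmann Machine learning [2]. The task is computationally hard in general [3], so one looks for classes of interactions that make it tractable.

Cocco, Monasson and Sessak [1] proposed the generalized Hopfield model, whose interaction matrix has low rank. Their main result expresses the Maximum Likelihood (ML) patterns through the extreme eigenmodes of the correlation matrix, as in Principal Component Analysis (PCA), and gives the first correction. They estimate the error as a sampling term of order $\sqrt{N/B}$ plus an intrinsic term. The latter is of order $R$, or $R^2$ after correction, where $R$ is their expansion parameter. For weak extended patterns $R\sim1/N$. For coexisting states or strong localized patterns $R\sim1$, and the expansion is uncontrolled.

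Most later work uses more than the correlations. Mean-field inference can be adapted to low temperature by clustering the configurations [4]. Local regression methods provably find each coupling to accuracy $\epsilon$ from $O(\epsilon^{-4}\log N)$ configurations [5], a bound of order $N^4$ for Hopfield couplings of size $1/N$. Pseudo-likelihood also has guarantees in Frobenius norm and total variation [6,7]. Koehler, Lee and Vuong [8] learn approximately rank-$r$ models in total variation, at any temperature, from $N^{O(r)}$ full configurations. They allow stronger patterns than we do.

Less is known when only moments are available. The method of Jayakumar et al. [9] uses moments whose order grows with $1/\epsilon$, hence with $N$ in our setting. Berthet, Rigollet and Srivastava [10] recover a symmetric two-block model from its correlations. Nussbaum and Giesen [11] prove consistency of a nuclear-norm penalized likelihood under identifiability and Hessian assumptions, without an efficient algorithm.

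The purpose of this work is to show that pairwise correlations suffice to infer a generalized Hopfield model in polynomial time, at a nearly optimal rate, in every phase. To our knowledge this is the first such guarantee. It rests on two estimates: a global lower bound on the curvature of the cross entropy, and a bound on the sampling noise in the same norm. Neither requires any knowledge of the states of the system. They are combined through the standard analysis of nuclear-norm penalties [13]. The running time is a direct consequence of the sampler of Koehler, Lee and Risteski [12].

Section II contains the definitions and results, and Section III illustrates them on solvable models. The upper bounds are proved in Section IV and the lower bounds in Section V. Section VI discusses limitations.

## II. DEFINITIONS AND MAIN RESULTS

### A. Generalized Hopfield model

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\theta=(h,J)$, with $J$ symmetric and zero on the diagonal. The Ising measure on $\{\pm1\}^N$ and its local fields are

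$$P_\theta(\sigma)=\frac{e^{h\cdot\sigma+\frac12\sigma^TJ\sigma}}{Z(\theta)},\qquad H_i(\sigma)=h_i+\sum_jJ_{ij}\sigma_j .$$

The *width* of $\theta$ is $\max_i(|h_i|+\sum_j|J_{ij}|)$. Given $K,F>0$, let $\Theta$ be the convex set of parameters of width at most $K$ with $\|J\|_F\le F$.

In a generalized Hopfield model, $J$ is the off-diagonal part of

$$\mathcal J=\frac1N\sum_{\mu=1}^{p}\xi^\mu(\xi^\mu)^T-\frac1N\sum_{\mu=1}^{\hat p}\hat\xi^\mu(\hat\xi^\mu)^T .$$

For $r\ge1$, let $\Theta_r$ be the set of $\theta\in\Theta$ of this form with $p+\hat p\le r$.

A fixed number of patterns with bounded components, in bounded fields, gives $K,F=O(1)$. So does a fixed number of patterns supported on a few components of order $\sqrt N$. Neither $K$ nor $F$ is assumed small. The class therefore contains paramagnetic, critical and multi-state models.

### B. Penalized Maximum Likelihood inference

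The configurations $\sigma^1,\dots,\sigma^B$ are drawn independently from an **arbitrary** law $Q_0$ on $\{\pm1\}^N$. We are given only

$$m=\frac1B\sum_b\sigma^b,\qquad c=\frac1B\sum_b\sigma^b(\sigma^b)^T .$$

The cross entropy is $\Phi(\theta)=\log Z(\theta)-h\cdot m-\frac12\operatorname{tr}(Jc)$. For $\delta\in(0,1)$ set

$$\ell=\log\frac{32\min(N,B)}{\delta},\qquad \tau=4\ell\sqrt{\frac NB},\qquad \gamma=1+64\tau^2,$$

$$W=(c-mm^T+\gamma I)^{1/2}.$$

Label the sites with distinct vectors $z_i\in\mathbb F_2^{\lceil\log_2N\rceil}$. Each affine function $\alpha$ from this space to $\mathbb F_2$ defines a cut $S=\{i:\alpha(z_i)=0\}$. There are fewer than $4N$ such functions, and $\operatorname{Av}_S$ denotes the average over them. Any three of the vectors $(1,z_i)$ are linearly independent. Hence any three sites belong to $S$ independently, each with probability $1/2$.

Let $J_S$ keep the entries $J_{ij}$ with $i\in S$, $j\notin S$, and be zero elsewhere. Define

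$$\Omega(J)=\operatorname{Av}_S\|J_SW\|_*,\qquad \Psi(\theta)=\Phi(\theta)+6\tau\,\Omega(J). \tag{1}$$

**The estimator** is any $\tilde\theta=(\tilde h,\tilde J)\in\Theta$ with $\Psi(\tilde\theta)\le\min_\Theta\Psi+\tau^2$.

The cuts are needed because the diagonal of $\mathcal J$ is not observable. Deleting it destroys the low rank of $\mathcal J$, but not that of its off-diagonal blocks. The weight $W$ accounts for the large sampling noise along directions that separate coexisting states. Data-dependent weights in a nuclear norm have been used before in matrix completion [14].

### C. Error on the inferred model

Put

$$L=210\lceil8K\rceil(1+2K+2K^2)^3\cosh^{12}K,\qquad \eta_r=47L\sqrt{r+F^2}\;\tau .$$

Thus

$$\eta_r^2=e^{O(1+K)}\,(r+F^2)\,\frac{N\ell^2}{B}.$$

Call a law *compatible* if it has the same first and second moments as $Q_0$. Examples are $Q_0$ itself and the maximum entropy law with those moments.

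**Theorem 1.** *For all $N$, $B$ and $Q_0$, statements (i) and (ii) hold with probability at least $1-\delta$.*

*(i) For every $r\ge1$, every $\theta\in\Theta_r$ and every compatible $Q$,*

$$\sqrt{\mathrm{KL}(Q\|P_{\tilde\theta})}\le\sqrt{\mathrm{KL}(Q\|P_\theta)}+\eta_r. \tag{2}$$

*(ii) If $P_\theta$ is compatible for some $\theta\in\Theta_r$, in particular if $Q_0=P_\theta$, then $\mathrm{KL}(P_\theta\|P_{\tilde\theta})\le\eta_r^2$ and*

$$\|\tilde J-J\|_F^2+\sum_i\mathbb E_\theta(\tilde H_i-H_i)^2\le\eta_r^2. \tag{3}$$

*(iii) For fixed $F$, a randomized algorithm finds such a $\tilde\theta$ from $(m,c)$, with probability at least $1-\delta$, in time $N^{O(1+F^2)}\operatorname{poly}(B,K,1/\delta)$.*

The error tends to zero as $B\to\infty$ at fixed $N$, so there is no intrinsic term. The estimator does not use $r$, so the number of patterns need not be chosen. The theorem is also informative for $B\ll N$: the mean squared error on the local fields, per spin, is $O(\log^2(2B)/B)$ uniformly in $N$.

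The proof shows that the exact ML estimator over $\Theta_r$, the kind of estimator approximated in [1], also obeys (3). In case (ii) its couplings are therefore within $2\eta_r$ of $\tilde J$.

### D. Inference of the patterns

Patterns are defined only up to transformations preserving $\mathcal J$. We therefore estimate $\mathcal J$ and the orthogonal projector $\Pi$ onto its range. Suppose that $\mathcal J$ has rank $r$, and set

$$\rho=\max_i\Pi_{ii},\qquad d^2=\sum_i\mathcal J_{ii}^2 .$$

Let $s^2$ be the $r$th largest eigenvalue of the covariance matrix of $\mathcal J\sigma$ under $P_\theta$.

**Corollary 2.** *In case (ii) of Theorem 1, and given $r$, one can compute in polynomial time from $\tilde J$ and $W$:*

*(a) if $\rho\le1/(64r)$, at most $r$ patterns whose matrix $\tilde{\mathcal J}$ satisfies $\|\tilde{\mathcal J}-\mathcal J\|_F\le23\sqrt r\,\eta_r$;*

*(b) a projector $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|_F\le6\,[\eta_r+d(1+6\tau)]/s$.*

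For a fixed number of patterns with bounded components, $d=O(N^{-1/2})$. Part (b) then recovers their span to any fixed accuracy, for large $N$ and $s$ bounded below, once $B$ is a large multiple of $N\ell^2/s^2$.

### E. Quality of the inference and size of the data set

The following bounds apply to all estimators, including those that see the full configurations and have unlimited running time.

**Theorem 3.**

*(a) Let $K,F\ge1/4$, $2\le r\le N$ and $B\ge rN$. For every estimator $J'$ there is a $\theta\in\Theta_r$ such that, for data drawn from $P_\theta$, with probability at least $1/15$,*

$$\|J'-J\|_F^2\ge\frac{rN}{288B}.$$

*(b) Consider one attractive pattern in zero field, with given moduli $|\xi_i|$ and independent uniform signs. If $B\le1/(4\rho s^2)$, every estimator $\Pi'$ has $\mathbb E\|\Pi'-\Pi\|_F^2\ge(1-\rho)/2$.*

For fixed $K$ and $F$, part (a) matches (3) up to the factor $\ell^2$. An extended pattern has $\rho=O(1/N)$. Part (b) and Corollary 2 then show that its learning threshold is $N/s^2$, up to logarithms, at every temperature.

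## III. ILLUSTRATION ON SOLVABLE MODELS

### A. One extended pattern

Take $h=0$ and $\xi_i=\sqrt\beta$, which is the Curie–Weiss model, and assume perfect sampling. The top eigenvector of the correlation matrix is uniform, with eigenvalue $1<\lambda\le N$. The formulae of [1, Secs. II B and II F], with $p=1$ and $\hat p=0$, give

$$\xi^0_i=\sqrt{1-1/\lambda}<1,\qquad \xi^1_i=\frac{\sqrt{\lambda(\lambda-1)}}{2N}<\frac12 .$$

The lowest order thus has an error of order one for every $\beta>1$. The corrected amplitude stays below $3/2$, however large $\sqrt\beta$ is. Theorem 1 applies for every $\beta$, with $K=F=\beta$, and gives a vanishing error on the couplings as soon as $B\gg N\log^2N$.

In this model $s^2=\beta^2\,\mathbb E(\sum_i\sigma_i)^2/N$. This is of order $1$, $\sqrt N$ and $N$ for $\beta<1$, $\beta=1$ and $\beta>1$ respectively [21]. The same values hold for any binary pattern, by flipping spins. Up to logarithms in the first two cases, learning its direction therefore takes $N$, $\sqrt N$ and $O(1)$ configurations. The first and last scalings are those found in [1].

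### B. Two strongly coupled spins

In Model C of [1], only $J_{12}$ is nonzero. With one pattern of each kind, the lowest order returns $\frac12\sinh2J_{12}$, and the first correction is reported there to vanish. Theorem 1 applies with $r=2$, $K=|J_{12}|$ and $F=\sqrt2|J_{12}|$. Hence $\tilde J_{12}$ is within $O(B^{-1/2})$ of $J_{12}$ at fixed $N$.

## IV. CURVATURE OF THE CROSS ENTROPY AND MAXIMUM LIKELIHOOD INFERENCE

Throughout this section $a$ is a vector, $\Delta$ is a symmetric matrix with zero diagonal, and

$$f(\sigma)=a\cdot\sigma+\tfrac12\sigma^T\Delta\sigma,\qquad D(\sigma)=a+\Delta\sigma .$$

### A. Variance of a quadratic function

Let $v=\cosh^{-2}K$, $M=1+2K+2K^2$, $\kappa_0=v^2/M$ and $\kappa=\kappa_0^3/7$.

**Lemma 4.** *Under any Ising measure of width at most $K$,*

$$\operatorname{Var}f\ge\kappa\,(|\mathbb ED|^2+\|\Delta\|_F^2).$$

Related bounds appear in [6]. We test $f$ against the pseudo-likelihood score, whose variance is estimated in the manner of [15].

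*Proof.* Let $\epsilon_i=\sigma_i-\tanh H_i$. Given the other spins, $\epsilon_i$ has mean zero and variance in $[v,1]$. Put $X_i=\epsilon_iD_i$, $g=\sum_iX_i$ and $V=\mathbb E|D|^2$. Neither $D_i$ nor $f-\sigma_iD_i$ depends on $\sigma_i$. Hence

$$\mathbb Eg=0,\qquad \mathbb E[gf]\ge vV,\qquad \sum_i\mathbb EX_i^2\le V .$$

For $i\ne j$, let a superscript $(j)$ mean that $\sigma_j$ is replaced with $0$. Then $|\epsilon_i-\epsilon_i^{(j)}|\le|J_{ij}|$, and

$$X_i-X_i^{(j)}=(\epsilon_i-\epsilon_i^{(j)})D_i^{(j)}+\epsilon_i\Delta_{ij}\sigma_j=(\epsilon_i-\epsilon_i^{(j)})D_i+\epsilon_i^{(j)}\Delta_{ij}\sigma_j .$$

The second form gives $|X_i-X_i^{(j)}|\le|J_{ij}||D_i|+2|\Delta_{ij}|$. Conditional centering gives $\mathbb E[X_i^{(j)}X_j]=0$ and $\mathbb E[\epsilon_i\sigma_jX_j^{(i)}]=0$. The first form therefore yields

$$\begin{aligned}
\mathbb E[X_iX_j]&=\mathbb E[(\epsilon_i-\epsilon_i^{(j)})D_i^{(j)}X_j]+\Delta_{ij}\mathbb E[\epsilon_i\sigma_j(X_j-X_j^{(i)})]\\
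&\le\mathbb E\big[2|J_{ij}D_iD_j|+4|J_{ij}\Delta_{ij}D_j|+4\Delta_{ij}^2\big]\\
&\le\mathbb E\big[|J_{ij}|(D_i^2+D_j^2)+2J_{ij}^2D_j^2+6\Delta_{ij}^2\big].
\end{aligned}$$

Summing, $\mathbb Eg^2\le MV+6\|\Delta\|_F^2$. For $f\ne0$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}f\ge\frac{v^2V^2}{MV+6\|\Delta\|_F^2}. \tag{4}$$

The case $\Delta=0$ shows that $\operatorname{Cov}(\sigma)\succeq\kappa_0I$. Consequently

$$V=|\mathbb ED|^2+\operatorname{tr}(\Delta\operatorname{Cov}(\sigma)\Delta)\ge\kappa_0(|\mathbb ED|^2+\|\Delta\|_F^2).$$

Since $M\le1/\kappa_0$, the denominator in (4) is at most $7V/\kappa_0$. Since $v^2\ge\kappa_0$, we get $\operatorname{Var}f\ge\kappa_0^2V/7$, and the lemma follows. ∎

### B. Weakly coupled spins

The next lemma is known in substance. Its proof uses the decomposition of [16] and the Gaussian linearization of [17].

**Lemma 5.** *Let $P$ be an Ising measure with $\|J\|\le1/4$ and arbitrary fields. Then $\operatorname{Cov}_P(\sigma)\preceq2I$. If also $\|\Delta\|\le1/4$, then for every law $Q$,*

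$$\mathbb E_Q|\Delta(\sigma-\mathbb E_P\sigma)|^2\le\mathrm{KL}(Q\|P)+3\|\Delta\|_F^2 .$$

*Proof.* Let $G=(J+I/4)^{1/2}$, so that $G^2\preceq I/2$. Put $y=G\sigma+z$, with $z$ an independent standard Gaussian vector. Given $y$, the spins are independent with means $\tanh(h+Gy)$. The negative log-density of $y$ has Hessian at least $I-G^2\succeq I/2$. The Brascamp–Lieb inequality thus gives $\operatorname{Var}\phi(y)\le2\mathbb E|\nabla\phi|^2$ for smooth $\phi$. For every vector $u$,

$$\operatorname{Var}(u\cdot\sigma)\le|u|^2+\operatorname{Var}\big(u\cdot\tanh(h+Gy)\big)\le2|u|^2 .$$

This holds for all fields, so $x=\sigma-\mathbb E_P\sigma$ satisfies $\mathbb E_Pe^{u\cdot x}\le e^{|u|^2}$. Therefore

$$\mathbb E_Pe^{|\Delta x|^2}=\mathbb E_z\mathbb E_Pe^{\sqrt2z\cdot\Delta x}\le\mathbb E_ze^{2|\Delta z|^2}=\det(I-4\Delta^2)^{-1/2}\le e^{3\|\Delta\|_F^2}.$$

Conclude with the Gibbs inequality $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\phi$. ∎

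### C. Curvature in an arbitrary phase

**Proposition 6.** *Let $\theta_0,\theta_1$ have width at most $K$, and let $(a,\Delta)=\theta_1-\theta_0$. For every law $Q$,*

$$\mathbb E_Q|D|^2+\|\Delta\|_F^2\le L\,\Sigma,\qquad \Sigma=\mathrm{KL}(Q\|P_{\theta_0})+\mathrm{KL}(Q\|P_{\theta_1}).$$

The average on the left is taken under $Q$, whose states may differ from those of either model. The reduction to weak coupling by conditioning is an idea of [6]. We implement it with Lovász's colouring argument [18].

*Proof. Step 1: the couplings.* Let $\theta_t=\theta_0+t(a,\Delta)$ and $\psi(t)=\mathrm{KL}(Q\|P_{\theta_t})$. This function is nonnegative and convex, with $\psi''(t)=\operatorname{Var}_{\theta_t}f$. Hence $\psi\le\Sigma$ on $[0,1]$, and

$$\Sigma\ge\psi(0)+\psi(1)-2\psi(\tfrac12)\ge\tfrac14\min_{[0,1]}\psi''.$$

By Lemma 4, some $t\in[0,1]$ satisfies

$$|\mathbb E_{\theta_t}D|^2+\|\Delta\|_F^2\le4\Sigma/\kappa. \tag{5}$$

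*Step 2: weak couplings.* Put $\omega_{ij}=|(J_0)_{ij}|+|(J_1)_{ij}|$, and suppose first that all row sums of $\omega$ are at most $1/4$. Then $\|J_t\|,\|\Delta\|\le1/4$. Write $D=\mathbb E_{\theta_t}D+\Delta(\sigma-\mathbb E_{\theta_t}\sigma)$, with $t$ as in (5). Lemma 5 gives

$$\mathbb E_Q|D|^2\le2|\mathbb E_{\theta_t}D|^2+2\psi(t)+6\|\Delta\|_F^2\le26\Sigma/\kappa. \tag{6}$$

*Step 3: the general case.* Colour the sites with $q=\lceil8K\rceil$ colours so as to minimize the total $\omega$-weight of pairs of equal colour. Recolouring one site cannot lower this total. The weight joining a site to its own class is therefore at most $2K/q\le1/4$.

Fix a class $U$ and condition on the spins outside it. Both models become Ising measures on $U$ of width at most $K$. They satisfy the hypothesis of Step 2, and their local fields still differ by $D_i$ for $i\in U$.

Apply (6) to these measures and the conditional law of $Q$, then average over the outside spins under $Q$. By the chain rule, each averaged conditional divergence is at most the full divergence. Thus $\mathbb E_Q\sum_{i\in U}D_i^2\le26\Sigma/\kappa$.

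Sum over the classes and add the bound on $\|\Delta\|_F^2$ from (5). The resulting constant is $(26q+4)/\kappa\le30q/\kappa=L$. ∎

### D. Sampling noise

Let $\bar m$ and $\bar C$ be the mean and covariance of $Q_0$. Define

$$\bar W=(\bar C+\gamma I)^{1/2},\qquad x^b=\sigma^b-\bar m,\qquad e=m-\bar m,\qquad Y=\frac1B\sum_bx^b(x^b)^T-\bar C .$$

When states coexist, $\|Y\|$ can be of order $N/\sqrt B$. An argument based on this norm would need $B\gg N^2$. The following factorization avoids the loss.

**Proposition 7.** *With probability at least $1-\delta$, we have $|e|\le\tau$ and*

$$Y=A\bar W+\bar WA\ \text{ for a symmetric }A\text{ with }\|A\|\le\tau,\qquad \tfrac12\bar W^2\preceq W^2\preceq2\bar W^2. \tag{7}$$

We use the matrix Bernstein inequality with intrinsic dimension [19, Theorem 7.7.1]. Let $T_b$ be independent centered symmetric matrices with $\|T_b\|\le R_0$ and $\sum_b\mathbb ET_b^2\preceq\mathcal V$. Put $\nu=\|\mathcal V\|$. Then, for $t\ge\sqrt\nu+R_0/3$,

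$$\mathbb P\Big(\Big\|\sum_bT_b\Big\|\ge t\Big)\le\frac{8\operatorname{tr}\mathcal V}{\nu}\exp\Big(-\frac{t^2/2}{\nu+R_0t/3}\Big). \tag{8}$$

*Proof.* Let $n=\min(N,B)$, and note that $N/\gamma\le n$. Work in an eigenbasis of $\bar W$. Its eigenvalues $w_k$ lie between $w_-=\sqrt\gamma$ and $w_+=\sqrt{N+\gamma}$. The vector $x=\sigma-\bar m$ satisfies $|x|^2\le4N$ and $\mathbb Ex_kx_l=(w_k^2-\gamma)\delta_{kl}$. Define

$$A(x)=\int_0^\infty e^{-t\bar W}xx^Te^{-t\bar W}dt,\qquad\text{that is,}\qquad A(x)_{kl}=\frac{x_kx_l}{w_k+w_l}.$$

This matrix is positive semidefinite, solves $A(x)\bar W+\bar WA(x)=xx^T$, and has trace at most $2N/\sqrt\gamma$.

We first bound its second moment. For a unit vector $u$, put $\phi(w)=\sum_ku_kx_k/(w_k+w)$. Then

$$|A(x)u|^2=\sum_lx_l^2\phi(w_l)^2\le4N\max_{[w_-,w_+]}\phi^2 .$$

Integrating $\phi'$ and applying the Cauchy–Schwarz inequality,

$$\max_{[w_-,w_+]}\phi^2\le2\phi(w_-)^2+2\log\frac{w_+}{w_-}\int_0^\infty w\,\phi'(w)^2dw .$$

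The $x_k$ are uncorrelated, so $\mathbb E\phi(w_-)^2\le1$. Since $\int_0^\infty w(w_k+w)^{-4}dw=1/(6w_k^2)$, the integral has mean at most $1/6$. Hence $\mathbb E\max\phi^2\le2+\frac16\log(1+n)\le\ell$. We obtain

$$\|\mathbb EA(x)^2\|\le4N\ell,\qquad \operatorname{tr}\mathbb EA(x)^2\le4N^2/\gamma\le4Nn .$$

Now take $T_b=(A(x^b)-\mathbb EA(x))/B$ and $A=\sum_bT_b$. Then $Y=A\bar W+\bar WA$. As $\sqrt\gamma\ge8\tau$, we may take $R_0=N/(4\tau B)$.

Let $\mathcal V$ be $\mathbb EA(x)^2/B$ with its top eigenvalue raised to $\nu=4N\ell/B$. Then $\operatorname{tr}\mathcal V\le2n\nu$. The value $t=\tau$ is admissible in (8), and $\nu+R_0\tau/3\le5N\ell/B$. Therefore

$$\mathbb P(\|A\|\ge\tau)\le16n\exp(-\ell)=\delta/2 .$$

Next, $\mathbb E|e|\le\sqrt{N/B}\le\tau/4$. Changing one configuration changes $|e|$ by at most $2\sqrt N/B$. The bounded differences inequality gives $\mathbb P(|e|>\tau)\le\exp(-9\ell^2/2)\le\delta/2$.

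Finally, $W^2-\bar W^2=Y-ee^T$. Outside the two exceptional events,

$$\|\bar W^{-1}(W^2-\bar W^2)\bar W^{-1}\|\le\frac{2\tau}{\sqrt\gamma}+\frac{\tau^2}\gamma\le\frac14+\frac1{64}.$$

This gives the last part of (7). ∎

### E. Proof of Theorem 1, (i) and (ii)

We recall a standard inequality [13]. Let $M_0$ have rank at most $r$, and let $\Pi_1,\Pi_2$ project onto its column and row spaces. Put $X^\perp=(I-\Pi_1)X(I-\Pi_2)$. Then $\|M_0+X^\perp\|_*=\|M_0\|_*+\|X^\perp\|_*$. The map $X\mapsto X-X^\perp$ is an orthogonal projection, and its values have rank at most $2r$. Two triangle inequalities give

$$\|X\|_*+\|M_0\|_*-\|M_0+X\|_*\le2\sqrt{2r}\,\|X-X^\perp\|_F\le2\sqrt{2r}\,\|X\|_F. \tag{9}$$

Assume the event of Proposition 7. Fix $\theta\in\Theta_r$ and a compatible $Q$. Put

$$(a,\Delta)=\tilde\theta-\theta,\qquad k_1^2=\mathrm{KL}(Q\|P_{\tilde\theta}),\qquad k_0^2=\mathrm{KL}(Q\|P_\theta),$$

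with $k_0,k_1\ge0$. The second-moment matrix of $Q$ is $c-Y-e\bar m^T-\bar me^T$. Hence

$$k_1^2-k_0^2=\Phi(\tilde\theta)-\Phi(\theta)+(a+\Delta\bar m)\cdot e+\tfrac12\operatorname{tr}(\Delta Y). \tag{10}$$

Since $\Delta$ has zero diagonal, $\Delta=4\operatorname{Av}_S\Delta_S$. By (7),

$$\tfrac12\operatorname{tr}(\Delta Y)=\operatorname{tr}(\Delta\bar WA)\le4\tau\operatorname{Av}_S\|\Delta_S\bar W\|_*\le4\sqrt2\,\tau\,\Omega(\Delta)\le6\tau\,\Omega(\Delta).$$

By the definition of $\tilde\theta$,

$$\Phi(\tilde\theta)-\Phi(\theta)\le6\tau[\Omega(J)-\Omega(J+\Delta)]+\tau^2 .$$

Each matrix $J_SW=\mathcal J_SW$ has rank at most $r$. Insert the last two bounds in (10) and apply (9) to every cut:

$$k_1^2-k_0^2\le\tau|a+\Delta\bar m|+17\sqrt r\,\tau\operatorname{Av}_S\|\Delta_SW\|_F+\tau^2. \tag{11}$$

The three-wise independence of the cuts gives

$$\operatorname{Av}_S\|\Delta_S\bar W\|_F^2=\frac18\|\Delta\bar W\|_F^2+\frac18\sum_{i,j}\Delta_{ij}^2(\bar W^2)_{jj}\le\frac38\|\Delta\bar W\|_F^2,$$

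because $(\bar W^2)_{jj}\le2\gamma$ and $\bar W^2\succeq\gamma I$. With (7), this yields $\operatorname{Av}_S\|\Delta_SW\|_F\le\|\Delta\bar W\|_F$.

Define $\mathcal E\ge0$ by

$$\mathcal E^2=|a+\Delta\bar m|^2+\|\Delta\bar W\|_F^2=\mathbb E_Q|D|^2+\gamma\|\Delta\|_F^2 .$$

Then (11) gives $k_1^2-k_0^2\le18\sqrt r\,\tau\mathcal E+\tau^2$. On the other hand, Proposition 6 and $\|\Delta\|_F\le2F$ give

$$\mathcal E\le\sqrt L\,(k_0+k_1)+16F\tau. \tag{12}$$

Combining the two,

$$(k_1+k_0)\big(k_1-k_0-18\sqrt{rL}\,\tau\big)\le(288\sqrt rF+1)\tau^2\le145(r+F^2)\tau^2 .$$

The second factor on the left does not exceed the first, so it is at most $13\sqrt{r+F^2}\,\tau$. Therefore

$$k_1\le k_0+31\sqrt{L(r+F^2)}\,\tau,$$

which proves (i).

For (ii), take $Q=P_\theta$, so that $k_0=0$. Then (12) gives

$$\mathcal E\le(31L+16)\sqrt{r+F^2}\,\tau\le\eta_r. \tag{13}$$

This implies (3), since $\gamma\ge1$. ∎

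For the remark on exact ML, replace $\tilde\theta$ with any $\theta'\in\Theta_r$ such that $\Phi(\theta')\le\Phi(\theta)+\tau^2$. Every $\Delta_S$ then has rank at most $2r$, so $\Omega(\Delta)\le\sqrt{2r}\operatorname{Av}_S\|\Delta_SW\|_F$. This gives (11), and the rest is unchanged.

### F. Running time

We use the following result [12, Theorem 1.1, with $c=2$]. Let the symmetric matrix $J'$ have $d_+$ eigenvalues above $1/2$, and let its negative eigenvalues have total modulus $t_-$. For any fields, the corresponding Ising measure can be sampled within total variation $\varepsilon$ in time

$$\big((1+\|J'\|)N\log(1/\varepsilon)\big)^{O(1+d_+)}e^{O(t_-)} .$$

For $\theta\in\Theta$ take $J'=J+I/4$, which defines the same measure. Only eigenvalues of $J$ with modulus above $1/4$ contribute to $d_+$ and $t_-$. Thus $d_+\le16F^2$ and $t_-\le4F^2$.

We minimize the convex function $\Psi$ by projected stochastic subgradient descent. The diameter of $\Theta$ is at most $R_1=2(K\sqrt N+F)$. Projection onto $\Theta$ is a convex quadratically constrained program, solvable to the required precision in polynomial time. A subgradient of $\Omega$ comes from fewer than $4N$ singular value decompositions. The gradient of $\Phi$ is

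$$\big(\mathbb E_\theta\sigma-m,\ \tfrac12(\mathbb E_\theta\sigma\sigma^T-c)\big),$$

and we replace the expectations with one output of the sampler.

The resulting subgradient estimate has norm at most some $G_1=\operatorname{poly}(N,\ell)$, and bias at most $2G_1\varepsilon$. With step size $R_1/(G_1\sqrt T)$, the usual telescoping bound shows that the average of $T$ iterates has expected excess cost at most

$$R_1G_1/\sqrt T+2R_1G_1\varepsilon .$$

This is below $\delta\tau^2$ for some $T$ and $1/\varepsilon$ polynomial in $N,B,K,F,1/\delta$. Markov's inequality proves (iii). ∎

### G. Proof of Corollary 2

*(a)* We fill in the diagonal as in minimum trace factor analysis [20]. Minimize the nuclear norm over symmetric matrices whose off-diagonal part is within $\eta_r$ of $\tilde J$ in Frobenius norm. By (3), $\mathcal J$ is feasible. Write the minimizer as $\mathcal J+X$.

The off-diagonal part of $X$ has Frobenius norm at most $2\eta_r$. For a diagonal matrix $X_0$, with $\perp$ defined from $M_0=\mathcal J$,

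$$\|X_0-X_0^\perp\|_F^2\le2\|\Pi X_0\|_F^2\le2\rho\|X_0\|_F^2 .$$

Since $\|\mathcal J+X\|_*\le\|\mathcal J\|_*$, inequality (9) gives

$$\|X\|_F\le\|X\|_*\le2\sqrt{2r}\,\big(2\eta_r+\sqrt{2\rho}\,\|X\|_F\big).$$

As $4\sqrt{r\rho}\le1/2$, we get $\|X\|_F\le8\sqrt{2r}\,\eta_r$.

Let $\tilde{\mathcal J}$ keep the $r$ eigenvalues of $\mathcal J+X$ of largest modulus. It is a best rank-$r$ approximation, so $\|\tilde{\mathcal J}-\mathcal J\|_F\le2\|X\|_F\le23\sqrt r\,\eta_r$. Each eigenpair $(\lambda,u)$ gives a pattern $\sqrt{N|\lambda|}\,u$, attractive or repulsive according to the sign of $\lambda$.

*(b)* Let $\tilde\Pi$ project onto the top $r$ left singular vectors of $\tilde JW$. By (7), (13) and $(W^2)_{ii}\le1+\gamma$,

$$\zeta:=\|\tilde JW-\mathcal JW\|_F\le\sqrt2\,\eta_r+d\sqrt{1+\gamma}.$$

The matrix $\mathcal JW$ has rank $r$, so $\|(I-\tilde\Pi)\tilde JW\|_F\le\zeta$. Hence $\|(I-\tilde\Pi)\mathcal JW\|_F\le2\zeta$.

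The range of $\mathcal JW$ is that of $\Pi$, and by (7) its $r$th singular value is at least $s/\sqrt2$. Therefore

$$\|\tilde\Pi-\Pi\|_F=\sqrt2\,\|(I-\tilde\Pi)\Pi\|_F\le4\zeta/s .$$

Substituting $\gamma=1+64\tau^2$ gives the claim. ∎

## V. RELIABILITY OF THE INFERENCE

We prove Theorem 3 by Assouad's method. Suppose that two models have divergence at most $1/(2B)$, and that the quantity to be estimated equals $u$ in one and $-u$ in the other. By Pinsker's inequality, the laws of the two data sets are within total variation $1/2$. Also $|y-u|^2+|y+u|^2\ge2|u|^2$ for every $y$. Averaged over the two models, every estimator therefore has

$$\text{mean squared error}\ \ge|u|^2/2. \tag{14}$$

### A. Error on the couplings

Let $k=\lfloor r/2\rfloor$, $n_1=\lfloor N/2\rfloor$ and $n_2=\lfloor N/(2k)\rfloor$. Note that $n_2\ge N/(2r)$. Choose $n_1$ sites, and $k$ disjoint blocks of size $n_2$ among the remaining sites.

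Couple each chosen site $i$ to all sites of block $\alpha$ with strength $\epsilon\chi_{i\alpha}$, where $\chi_{i\alpha}=\pm1$ and $\epsilon^2=1/(8n_2B)$. Set all other couplings and all fields to zero. Then $J$ has rank at most $2k\le r$. Its width is at most $\epsilon N/2\le1/4$, and $\|J\|_F^2=n_1k/(4B)\le1/16$. All these models belong to $\Theta_r$.

Reversing one sign adds $f=\pm2\epsilon\sigma_i\sum_{j\in\alpha}\sigma_j$ to the exponent. Along the segment joining the two models the spins have mean zero, and Lemma 5 gives $\operatorname{Var}_tf\le8\epsilon^2n_2=1/B$. The divergence is thus

$$\int_0^1(1-t)\operatorname{Var}_tf\,dt\le\frac1{2B}.$$

Draw the signs uniformly, and apply (14) to each of the $n_1k$ groups of entries, with $|u|^2=n_2\epsilon^2$. The mean squared error on these entries is at least $n_1k/(16B)$.

We may clip the estimates to $[-\epsilon,\epsilon]$, since this only lowers the error. The squared error on these entries is then at most $n_1k/(2B)$. It must therefore be at least $n_1k/(32B)$ with probability at least $1/15$, for some choice of signs. Since $n_1k\ge rN/9$, part (a) follows. ∎

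### B. One unknown pattern

Let $u=\xi/|\xi|$, so that $\Pi=uu^T$. Changing the signs of the pattern amounts to flipping spins, and alters neither $Z$ nor $s$. The divergence between two models that differ in the sign of $\xi_i$ is

$$2\,\mathbb E[\sigma_iH_i]=2\,\mathbb E[H_i\tanh H_i]\le2\,\mathbb EH_i^2 .$$

Now $(\mathcal J\sigma)_i=H_i+\mathcal J_{ii}\sigma_i$, with $\mathcal J_{ii}\ge0$ and $\mathbb E[\sigma_iH_i]\ge0$. Hence

$$\mathbb EH_i^2\le\mathbb E(\mathcal J\sigma)_i^2=u_i^2s^2\le\rho s^2,$$

and the divergence is at most $1/(2B)$.

The sign change reverses the off-diagonal part of row $i$ of $\Pi$, whose squared norm is $u_i^2(1-u_i^2)$. Summing (14) over the rows gives

$$\mathbb E\|\Pi'-\Pi\|_F^2\ge\frac12\sum_iu_i^2(1-u_i^2)\ge\frac{1-\rho}2 .$$

This proves part (b). ∎

## VI. CONCLUSION

The intrinsic error of [1] can be removed without using any statistic beyond magnetizations and pairwise correlations. A convex modification of the likelihood attains the sampling error $\sqrt{rN/B}$, up to a logarithm, for attractive and repulsive patterns in every phase. It keeps a guarantee when the data do not come from a Hopfield model.

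Several limitations remain. The constants are not optimized and grow exponentially with $K$. For a fixed number of Gaussian patterns, where $K=O(\sqrt{\log N})$ and $F=O(1)$ with high probability, this costs a factor $N^{o(1)}$. The exponent of the running time grows with $F$, so PCA is much faster where it is accurate. Finally, the upper and lower bounds differ by the factor $\ell^2$, and they do not determine the constant in the retarded learning threshold. We do not know whether this factor can be removed.

## References

[1] S. Cocco, R. Monasson and V. Sessak, Phys. Rev. E **83**, 051123 (2011); arXiv:1104.3665.

[2] D. Ackley, G. Hinton and T. Sejnowski, Cognitive Science **9**, 147 (1985).

[3] A. Montanari, arXiv:1409.3821; G. Bresler, D. Gamarnik and D. Shah, arXiv:1409.3836.

[4] H. C. Nguyen and J. Berg, arXiv:1204.5375; A. Decelle and F. Ricci-Tersenghi, arXiv:1501.03034.

[5] A. Klivans and R. Meka, *Learning graphical models using multiplicative weights*, FOCS (2017). See also M. Vuffray, S. Misra, A. Lokhov and M. Chertkov, arXiv:1605.07252.

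[6] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, arXiv:2004.09370.

[7] C. Daskalakis, V. Kandiros and R. Yao, arXiv:2511.21008.

[8] F. Koehler, H. Lee and T.-D. Vuong, arXiv:2411.09117.

[9] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra, arXiv:2602.12449.

[10] Q. Berthet, P. Rigollet and P. Srivastava, Ann. Statist. **47**, 1805 (2019).

[11] F. Nussbaum and J. Giesen, arXiv:1901.09712.

[12] F. Koehler, H. Lee and A. Risteski, COLT (2022); arXiv:2202.08907.

[13] B. Recht, M. Fazel and P. Parrilo, SIAM Rev. **52**, 471 (2010); S. Negahban and M. Wainwright, Ann. Statist. **39**, 1069 (2011); V. Koltchinskii, K. Lounici and A. Tsybakov, Ann. Statist. **39**, 2302 (2011).

[14] R. Salakhutdinov and N. Srebro, *Collaborative filtering in a non-uniform world: learning with the weighted trace norm*, NIPS (2010).

[15] S. Chatterjee, Ann. Statist. **35**, 1931 (2007).

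[16] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[17] D. Hsu, S. Kakade and T. Zhang, Electron. Commun. Probab. **17**, no. 52 (2012).

[18] L. Lovász, Studia Sci. Math. Hungar. **1**, 237 (1966).

[19] J. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. **8**, 1 (2015). The intrinsic-dimension bound builds on work of S. Minsker.

[20] J. Saunderson, V. Chandrasekaran, P. Parrilo and A. Willsky, SIAM J. Matrix Anal. Appl. **33**, 1395 (2012).

[21] R. S. Ellis, *Entropy, Large Deviations, and Statistical Mechanics* (Springer, 1985).
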